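# ON EMPIRICAL PROCESSES WITH OVERLAPPING INDICATORS: SHARP log\* AND log log THRESHOLDS

Claude

*Autonomous unpublished manuscript*

Lachout (1992) proved weak convergence of centred sums of weighted indicators on $[0,1]^d$. He assumed that the indicators of one observation jump on disjoint sets and that the total weight $\varepsilon_n$ of an observation tends to zero. We keep his other assumptions and replace disjointness by one of its consequences: the variance of an increment is dominated by a measure. Convergence is then guaranteed if and only if $\varepsilon_n\log^*n\to0$. If the variance is dominated by a power $\alpha<1$ of a product measure, the condition becomes $\varepsilon_n\log\log n\to0$. In both cases we find the largest possible departure from the limit, with its exact constant. The method also gives a central limit theorem for bounded processes under the same second moment bounds and a sharp tail condition on the variation.

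## 1. INTRODUCTION

Theorem 2 of Lachout [6] concerns sums in which each observation contributes a linear combination of indicators. The total weight of an observation may tend to zero arbitrarily slowly. The price is a disjointness assumption, which serves to verify a fourth moment tightness criterion ([1], [5]). We determine how much of the theorem survives when disjointness is replaced by a bound on second moments. An arbitrarily slow decay is no longer sufficient, but $o(1/\log^*n)$ is.

Second moments alone are known not to give tightness. Hahn [3] characterized the functions $f$ for which $\mathsf E(Z(t)-Z(s))^2\le f(|t-s|)$ implies the central limit theorem in $C[0,1]$, and $f(h)=h$ is not one of them. The usual remedies are moment bounds for pairs of adjacent increments (Hahn [4], Bloznelis and Paulauskas [2]) or bounds on local suprema (Ossiander [7]). For $d=1$, a square integrable total variation is enough, by the theorem on monotone processes in [9, Section 2.11]. We show that a bounded process with $f(h)=h$ needs only a first moment of $\log^*$ of its variation. I know of no earlier result with these thresholds.

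Two ideas are borrowed. Truncation inside a chaining argument is used in [7], and counterexamples built from narrow random peaks go back to Strassen and Dudley [8]. The new step is an asymptotically exact count of the summands which can exceed the truncation level near one point.

We use the following notation.

- $\|\cdot\|$ is the supremum norm, and $\chi(x)=\min(1,\max(0,x))$.
- $S_n\Rightarrow W$ means weak convergence for the supremum norm, as in [9]. For continuous $W$ it is equivalent to convergence in $D_d(0,1)$.
- $\log^*x$ is the number of applications of $\log_2$ needed to bring $x$ to a value at most $1$.
- For $0<\alpha\le1$ we put
$$\ell_1(x)=\log^*x,\qquad \ell_\alpha(x)=\frac{\log\log(x+e)}{\log(1/(1-\alpha))}\quad(\alpha<1).$$
Replacing $x$ by a fixed positive power or multiple of $x$ changes $\ell_\alpha(x)$ by $O(1)$.

## 2. MAIN RESULTS

For each $n$ let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with distribution function $F_n$. Consider
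$$S_n(t)=\sum_{i=1}^n\sum_{j=1}^{k(i,n)}a_{ijn}\big(I(X_i<\varphi_{ijn}(t))-F_n(\varphi_{ijn}(t))\big),\qquad t\in[0,1]^d.\tag{1}$$
The $l$-th coordinate of $\varphi_{ijn}(t)$ is a continuous nondecreasing function of $t_l$.

**Definition 1.** Let $E=(\{-1\}\cup[0,1))^d$, where $-1$ stands for the half-line $(-\infty,0)$. Put $O(t)=\{x\in E:x_l<t_l\text{ for all }l\}$. A *box* is a product of $d$ sides, each equal to $\{-1\}$ or to an interval $[a,b)\subset[0,1)$, and not all equal to $\{-1\}$.

The increment $\Delta f(A)$ is obtained by differencing $f$ along the interval sides of $A$ and putting $t_l=0$ for the other sides. Thus $\Delta f(A)=\nu(A)$ if $f(t)=\nu(O(t))$. The set $\varphi(A)$ has sides $[\varphi^l(a),\varphi^l(b))$ or $(-\infty,\varphi^l(0))$, respectively.

**Definition 2.** A *control measure* is a finite measure $\mu$ on $E$ which vanishes on the hyperplanes $\{x_l=a\}$, $a\in[0,1)$. Whenever an exponent $\alpha<1$ is in use, we require in addition that $\mu$ be a product measure.

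After the measures attached to the individual faces are merged into one control measure, the assumptions of [6, Theorem 2] read as follows.

(i) $F_n(\varphi_{ijn}(A))\le c_{ijn}\mu(A)$ for every box $A$.

(ii) $\sum_{i,j}a_{ijn}^2c_{ijn}\le Q$ and $\sum_i\big(\sum_j|a_{ijn}|c_{ijn}\big)^2\le Q$.

(iii) $F_n(\varphi_{ijn}(A)\cap\varphi_{ij'n}(B))=0$ for $j\ne j'$ and boxes $A,B$ in a common face.

(iv) $\varepsilon_n:=\max_i\sum_j|a_{ijn}|\to0$.

(v) $\operatorname{cov}(S_n(s),S_n(t))\to H(s,t)$ for all $s,t$.

The conclusion is that $S_n$ converges to the centred Gaussian process $W$ with covariance $H$. We replace (iii) by

(iii$_\alpha$) $\operatorname{var}\Delta S_n(A)\le Q\mu(A)^\alpha$ for every box $A$.

Assumptions (i)–(iii) imply (iii$_1$), because the mixed terms in the uncentred second moment of each summand vanish.

**Theorem 1.** Let $0<\alpha\le1$ and assume (i), (ii), (iii$_\alpha$), (iv), (v), with $\mu$ a product measure if $\alpha<1$. Then $W$ has a continuous version, and $S_n=S_n'+S_n''$, where
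$$S_n'\Rightarrow W,\qquad \|S_n''\|\le\Big(\frac d2+o(1)\Big)\varepsilon_n\ell_\alpha(n).\tag{2}$$
In particular, $S_n\Rightarrow W$ if $\varepsilon_n\ell_\alpha(n)\to0$.

Neither the rate nor the constant can be improved, for any $d$, any $\alpha$ and any sequence of weights.

**Theorem 2.** Let $0<\alpha\le1$, and let $\varepsilon_n\in(0,1]$ tend to zero. There are processes (1), with these values of $\varepsilon_n$ for $n\ge2d$, which satisfy (i), (ii), (iii$_\alpha$), (iv), (v) with $H=0$, and for which
$$P\Big(\sup_{t\in U}S_n(t)\ge\Big(\frac d2-\delta\Big)\varepsilon_n\ell_\alpha(n)\Big)\to1\tag{3}$$
for every $\delta>0$ and every nondegenerate cube $U\subset[\frac12,\frac34]^d$. The observations are uniform on $[0,1]^d$, at most $n/2$ of them have nonzero weights, and $\mu$ is Lebesgue measure on $[0,1)^d$.

These processes do not converge to $W=0$ unless $\varepsilon_n\ell_\alpha(n)\to0$.

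The last theorem treats identically distributed summands. A process $Z$ *satisfies the CLT* if, for independent copies $Z^{(i)}$, the sums $n^{-1/2}\sum_{i\le n}(Z^{(i)}-\mathsf EZ)$ converge in the sense of $\Rightarrow$ to a continuous Gaussian process.

**Theorem 3.** Let $0<\alpha\le1$.

(a) Let $|Z|\le1$ and $\mathsf E(\Delta Z(A))^2\le\mu(A)^\alpha$ for every box, where $\mu$ is a control measure (a product measure if $\alpha<1$). Suppose that one of the following holds:

- $Z(t)=\nu(O(t))$ for a random finite signed measure $\nu$, and $V=|\nu|(E)$;
- $d=1$, $Z$ is left-continuous, and $V=\sup\sum_j|Z(t_{j+1})-Z(t_j)|^p<\infty$ is its $p$-variation for some $p\in[1,\infty)$.

Then $Z$ satisfies the CLT provided that
$$x\,P(\ell_\alpha(V)>x)\to0\qquad(x\to\infty).\tag{4}$$

(b) For every positive integer random variable $N$ there is a continuous process $Z:[0,1]\to[0,1]$ with total variation at most $2N$ and with $\mathsf E(Z(t)-Z(s))^2\le C|t-s|^\alpha$, which satisfies the CLT if and only if $xP(\ell_\alpha(N)>x)\to0$.

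## 3. APPLICATIONS

Case 1 describes what happens if (iii) is deleted and nothing replaces it. Case 2 shows the effect of critical weights on the Kolmogorov–Smirnov statistic.

**Case 1.** Assume only (i), (ii), (iv), (v). If $\varepsilon_n=O(n^{-1/2})$, then $S_n\Rightarrow W$. For every sequence $\varepsilon_n\to0$ with $\varepsilon_n\sqrt n\to\infty$, convergence can fail already for $d=1$.

*Proof.* By (i), (ii) and the Cauchy–Schwarz inequality,
$$\operatorname{var}\Delta S_n(A)\le\varepsilon_n\sum_{i,j}|a_{ijn}|c_{ijn}\,\mu(A)\le\varepsilon_n\sqrt{nQ}\,\mu(A).$$
So the first claim follows from Theorem 1.

For the second, put $w=1/(\varepsilon_n\sqrt n)$ and $J=\lceil1/w\rceil$, and let the observations be uniform. Give each of them $J$ terms with weight $\varepsilon_n/(2J)$ and $\varphi(t)=w^2\chi(t/w)$, and $J$ terms with the opposite weight and $\varphi(t)=w^2\chi(t/w-2)$. Then (i) and (ii) hold with $c_{ijn}=w$ and $Q=1$. The process vanishes at $0$ and on $[3w,1]$, so $H=0$. But $S_n(w)$ is asymptotically normal with variance $1/4$. □

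**Case 2.** Let $\varepsilon_n\ell_\alpha(n)\to\lambda\in(0,\infty)$. There are processes satisfying the assumptions of Theorem 1, with $W$ a time-changed tied-down Brownian sheet, for which
$$\sup_tS_n(t)\to\sup_tW(t)+\frac{d\lambda}2\quad\text{in distribution}.\tag{5}$$
For $d=1$ this gives $P(\sup S_n>x)\to\exp(-2(x-\lambda/2)^2)$ for $x\ge\lambda/2$. By (2), no larger shift is possible.

*Proof.* Take the process of Theorem 2. Give each of its $n'\ge n/2$ unused observations one indicator, with weight $(n')^{-1/2}$ and $\varphi^l(t_l)=\chi(4t_l-2)$. The assumptions remain valid, with a larger $Q$. We have added an ordinary uniform empirical process $G_n$, rescaled so that it takes all its values on $[\frac12,\frac34]^d$.

By (2), the supremum of the sum is at most $\sup G_n+d\lambda/2+o_P(1)$. For the opposite inequality, cover $[\frac12,\frac34]^d$ by finitely many small cubes, apply (3) to each, and use the asymptotic equicontinuity of $G_n$. □

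Theorem 3(a) has the following immediate consequence.

**Corollary.** Let $Z$ be a uniformly bounded left-continuous step process on $[0,1]$ with $J$ jumps and $\mathsf E(Z(t)-Z(s))^2\le C|t-s|^\alpha$. Then $Z$ satisfies the CLT if $\alpha=1$ and $\mathsf E\log^*J<\infty$, or if $0<\alpha<1$ and $\mathsf E\log\log(J+e)<\infty$.

## 4. PROOFS OF THEOREMS

Both upper bounds come from one inequality. Let $(Z_i,\nu_i)$, $i\le n$, be independent pairs. Here $Z_i$ is a process on $[0,1]^d$, continuous from below, and $\nu_i$ is a random signed measure on $E$. Suppose that, for a control measure $\mu$ and numbers $b,v>0$,
$$\sum_i\mathsf E(\Delta Z_i(A))^2\le\mu(A)^\alpha\quad\text{for every box }A,\tag{6}$$
$$\sup Z_i-\inf Z_i\le b,\qquad|\nu_i|(E)\le v,\qquad\|Z_i-\nu_i(O(\cdot))\|\le n^{-2},\tag{7}$$
$$\mathsf E|\nu_i|(\{x_l=a\})=0\quad\text{for all }i,\ l\text{ and }a\in[0,1).\tag{8}$$
Put $S=\sum_i(Z_i-\mathsf EZ_i)$. Fix $\eta\in(0,1]$ and an integer $m\ge m_0$. In Lemmas 1 and 2, the constants $C$ and $m_0$ depend only on $d,\alpha,\mu,\eta$.

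**Definition 3.** Put $\bar\nu=(nv)^{-1}\sum_i\mathsf E|\nu_i|$, and denote marginals by a superscript $l$. In coordinate $l$, bisect $[0,1)$ repeatedly. In the first $m$ steps, the two halves have equal mass under $\mu^l+\mathrm{Leb}$. In later steps they have equal mass under $\mu^l+\mathrm{Leb}+2^{-m}\bar\nu^l$. The intervals obtained at step $r\ge1$ have *order* $r$, and the side $\{-1\}$ has order $0$.

A *dyadic box* is a box with such sides. Its *type* $\kappa$ is the vector of their orders, its *level* is $\max_l\kappa_l$, and $|\kappa|=\sum_l\kappa_l$. It is *near* $t\in[0,1)^d$ if, for each interval side, the parent of that side contains $t_l$. A *strip* of order $r$ is a set $\{x:x_l\in I\}$ with $I$ of order $r$.

By construction, a strip $J$ of order $r$ satisfies
$$\mu(J)\le C2^{-r},\qquad\bar\nu(J)\le C2^{m-r}\quad(\text{the latter for }r\ge m).\tag{9}$$
Hence a dyadic box of level $r$ has $\mu(A)\le C2^{-r}$. If $\mu$ is a product measure, then $\mu(A)\le C2^{-|\kappa|}$. At level $r$ there are at most $d(r+1)^{d-1}$ types and at most $2^{d(r+1)}$ boxes. At most $2^d$ boxes of each type are near a given point.

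Let $\pi_rt$ be the vector of left endpoints of the intervals of order $r$ containing the $t_l$, and let $\pi_0t=0$. A coordinate equal to $1$ is assigned to the last interval. The map $\pi_m$ depends only on $\mu$ and $m$, and $\sup_t|\pi_mt-t|\le C2^{-m}$.

**Definition 4.** A dyadic box $A$ of level $r$ is *large for* $i$ if $|\Delta Z_i(A)|>\theta_r:=r^{-d-2}$. Let $r_i(t)$ be the least $r>m$ such that some box of level $r$ near $t$ is large for $i$, and let $r_i(t)=\infty$ if there is none. Put
$$N_r=\max_{t\in[0,1)^d}\#\{i:r_i(t)\le r\}.$$

By (6), a box of level $r$ satisfies
$$\sum_iP(A\text{ is large for }i)\le r^{2d+4}\mu(A)^\alpha.\tag{10}$$

**Lemma 1.** With probability at least $1-C/m$,
$$N_r\le(1+\eta)\,d\,\ell_\alpha(2^r)+C\qquad\text{for all }r>m.\tag{11}$$

*Proof.* a) Let $\alpha=1$. Put $\gamma=1/(12d+16)$, $K_0=m$ and $K_{s+1}=\lceil2^{\gamma K_s}\rceil$. For large $m_0$ we have $K_{s+1}\ge2K_s$.

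Say that $i$ *marks* a strip of order $K_s$ if the strip contains a box with level in $(K_s,K_{s+1}]$ which is large for $i$. Boxes of one type are disjoint. So (9) and (10) bound the expected number of indices marking a given strip by $CK_{s+1}^{3d+4}2^{-K_s}$. By independence, the probability that some strip of order $K_s$ is marked by two indices is at most
$$d\,2^{K_s}\big(CK_{s+1}^{3d+4}2^{-K_s}\big)^2\le C2^{-K_s/2}.$$
The sum over $s$ is at most $C/m$. Discard these events.

Consider a box near $t$ with level in $(K_s,K_{s+1}]$. The parent of its side of highest order has order at least $K_s$. Therefore the box lies in one of the $d$ strips of order $K_s$ containing $t$. Hence at most $d$ indices have $r_i(t)\in(K_s,K_{s+1}]$.

Let $T_0=1$ and $T_{s+1}=2^{T_s}$. Choose $c\ge1$ with $\gamma c\ge1+\log_2c$, and take $m_0\ge c$. Induction gives $K_s\ge cT_s$. Thus $N_r\le d\log^*r$.

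b) Let $\alpha<1$ and fix $\alpha'\in(0,\alpha)$. We first discard the following event. There are a point $t$, distinct indices $i_1,\dots,i_q$, and boxes $A_1,\dots,A_q$ near $t$ with levels above $m$, such that $A_u$ is large for $i_u$ and the types satisfy
$$\sum_l\max_u\kappa^u_l<\alpha'\sum_u|\kappa^u|.\tag{12}$$

Fix the types. The boxes near $t$ are determined by the intervals of orders $\max_u\kappa_l^u$ containing the $t_l$. So there are at most $2^{dq}\,2^{\sum_l\max_u\kappa_l^u}$ choices of $A_1,\dots,A_q$. By independence, (10) and (12), the event has probability at most
$$\sum_{q\ge1}\Big(\sum_{|\kappa|>m}C|\kappa|^{2d+4}2^{-(\alpha-\alpha')|\kappa|}\Big)^q\le\frac Cm.$$

Now fix $t$ and $r$. For each $i$ in $G_0=\{i:r_i(t)\le r\}$ choose a box near $t$, with level in $(m,r]$, which is large for $i$. Let $\kappa^i$ be its type. Every nonempty $G\subset G_0$ satisfies
$$\sum_l\max_{i\in G}\kappa_l^i\ge\alpha'\sigma(G),\qquad\text{where }\sigma(G)=\sum_{i\in G}|\kappa^i|.$$
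In particular $1\le\sigma(G)\le dr/\alpha'$. For a small $\zeta>0$ put
$$y_l(G)=\sum_{i\in G}\kappa_l^i+\zeta\sigma(G),\qquad\alpha''=\frac{\alpha'}{1+d\zeta}.$$
Since $\sum_ly_l(G)=(1+d\zeta)\sigma(G)$, there are $l$ and $i\in G$ with $\kappa_l^i\ge\alpha''y_l(G)$. Removing this $i$ multiplies $y_l$ by at most $1-\alpha''$ and increases none of the other $y_{l'}$.

Repeat this until one index remains. Throughout, $\zeta\le y_l\le(1+\zeta)dr/\alpha'$. Considering the product $\prod_ly_l$, we obtain
$$(\#G_0-1)\log\frac1{1-\alpha''}\le d\log r+C.$$
Choosing $\alpha'$ and $\zeta$ so that $\alpha''$ is close enough to $\alpha$ proves (11). □

**Lemma 2.** If $n\ge2^m$, then with probability at least $1-C/m$,
$$\|S-S\circ\pi_m\|\le(1+\eta)\,d\min(b,v/2)\,\ell_\alpha(n+v)+Cb\log m+C/m.\tag{13}$$

*Proof.* By continuity from below it suffices to consider $t\in[0,1)^d$. Put $K=\lceil16\log_2(n+v)\rceil$. Then $K\ge8m$, $nv\le2^{K/8}$ and $n\le2^{K/16}$.

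Let $A_\kappa(t)$ have sides $[\pi_{\kappa_l-1}t_l,\pi_{\kappa_l}t_l)$ for $\kappa_l\ge1$, and $\{-1\}$ for $\kappa_l=0$. For $\kappa\ne0$ it is either empty or a dyadic box of type $\kappa$ near $t$. Write $\sum_{(r,K]}$ for the sum over types with level in $(r,K]$. Additivity of increments gives
$$Z_i(\pi_Kt)-Z_i(\pi_rt)=\sum\nolimits_{(r,K]}\Delta Z_i(A_\kappa(t)).$$
Define
$$Y(A)=\sum_i\big(\Delta Z_i(A)\,I(A\text{ is not large for }i)-\mathsf E\Delta Z_i(A)\big),$$
$$R_i(t)=Z_i(t)-Z_i(\pi_Kt)+\sum\nolimits_{(m,K]}\Delta Z_i(A_\kappa(t))\,I(A_\kappa(t)\text{ is large for }i).$$
Then
$$S(t)-S(\pi_mt)=\sum\nolimits_{(m,K]}Y(A_\kappa(t))+\sum_iR_i(t)-\sum_i\mathsf E\big(Z_i(t)-Z_i(\pi_Kt)\big).\tag{14}$$

a) *The truncated increments.* Let $A$ have level $r$. By (6), $|\mathsf EY(A)|\le C2^{-\alpha r}/\theta_r$ and $\operatorname{var}Y(A)\le C2^{-\alpha r}$. The centred summands are bounded by $2\theta_r$. Bernstein's inequality gives
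$$|Y(A)|\le C2^{-\alpha r}/\theta_r+C\sqrt{r2^{-\alpha r}}+Cr\theta_r\le Cr^{-d-1}$$
with probability at least $1-2e^{-(d+1)r}$. The exceptional probabilities, summed over all boxes with level above $m$, total at most $Ce^{-m}$. Outside these events, the first term of (14) is at most $C\sum_{r>m}r^{-2}\le C/m$ in absolute value.

b) *The finest strips.* By (9), every strip $J$ of order $K$ satisfies $\sum_i\mathsf E|\nu_i|(J)\le C2^{-3K/4}$. If $J_1,\dots,J_d$ are the strips of order $K$ containing $t$, then
$$|Z_i(t)-Z_i(\pi_Kt)|\le\sum_l|\nu_i|(J_l)+2n^{-2}.$$
So the last term of (14) is at most $C/m$ in absolute value.

Call $J$ *heavy for* $i$ if $|\nu_i|(J)>2^{-K/8}$. By Markov's inequality and independence, the probability that some strip is heavy for two indices is at most $d2^K(C2^{-5K/8})^2\le C/m$. Discard this event.

If $r_i(t)>K$, then $R_i(t)=Z_i(t)-Z_i(\pi_Kt)$. At most $d$ such indices have a heavy strip at $t$. Therefore
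$$\sum_{i:\,r_i(t)>K}|R_i(t)|\le db+n(d2^{-K/8}+2n^{-2})\le db+C/m.\tag{15}$$

c) *The remaining indices.* Suppose that $r_i(t)=r+1\le K$, and put $a=\pi_rt$. Then $R_i(t)$ equals $Z_i(t)-Z_i(a)$ minus the increments with levels in $(r,K]$ which are not large. Thus
$$|R_i(t)|\le|Z_i(t)-Z_i(a)|+Cr^{-2},$$
and the first term is at most $b$.

If $r>m$, there is a second bound. Let $a^+$ be the upper corner of the cell of order $r$ containing $t$. Pass from $a$ to $a^+$ one coordinate at a time. This writes $Z_i(a^+)-Z_i(a)$ as a sum of at most $d(r+2)^{d-1}$ increments over boxes of level $r$ near $t$. None of these boxes is large for $i$, so $|Z_i(a^+)-Z_i(a)|\le Cr^{-3}$. Since $O(a)\subset O(t)\subset O(a^+)$, (7) gives
$$|Z_i(t)-Z_i(a)|+|Z_i(a^+)-Z_i(t)|\le v+4n^{-2}.$$
The inequality $2|x|\le|x|+|y|+|x+y|$ now yields $|Z_i(t)-Z_i(a)|\le v/2+Cr^{-3}+2n^{-2}$. Consequently,
$$\sum_{i:\,r_i(t)\le K}|R_i(t)|\le N_K\min(b,v/2)+N_{m+1}b+C\sum_ir_i(t)^{-2}+2/n.\tag{16}$$

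On the event (11) we have $N_r\le C\log r$. Summation by parts gives $\sum_ir_i(t)^{-2}\le C\sum_{r>m}N_rr^{-3}\le C/m$. Also $\ell_\alpha(2^K)\le\ell_\alpha(n+v)+C$. Inserting (15) and (16) into (14) proves (13). □

**Proof of Theorem 1.** Each function $t\mapsto I(X_i<\varphi_{ijn}(t))$ either vanishes or equals $I(\tau\in O(t))$ for a random point $\tau\in E$. So the $i$-th uncentred summand of (1) is $Z_i=\nu_i(O(\cdot))$ with $|\nu_i|(E)\le\varepsilon_n$. Thus (7) holds with $b=v=\varepsilon_n$, and (8) follows from (i). By (i), (ii) and (iii$_\alpha$),
$$\sum_i\mathsf E\nu_i(A)^2=\operatorname{var}\Delta S_n(A)+\sum_i(\mathsf E\nu_i(A))^2\le Q\mu(A)^\alpha+Q\mu(A)^2.$$
Hence (6) holds with a fixed multiple of $\mu$.

The finite-dimensional distributions converge by (iv), (v) and Lindeberg's theorem; this is [6, Theorem 1]. Changing one coordinate at a time, we get
$$\mathsf E(W(t)-W(s))^2\le C\sum_l|g_l(t_l)-g_l(s_l)|^\alpha,\qquad g_l(u)=u+\mu^l([0,u)).$$
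The $g_l$ are continuous and strictly increasing. After this change of time, Kolmogorov's criterion gives a continuous version of the Gaussian process $W$.

For fixed $m$ we have $S_n\circ\pi_m\Rightarrow W\circ\pi_m$. Moreover $\|W\circ\pi_m-W\|\to0$ almost surely as $m\to\infty$. In Lemma 2, let first $n\to\infty$, then $m\to\infty$, and then $\eta\to0$. A diagonal argument provides $m_n\to\infty$ and $\eta_n\to0$ such that $S_n\circ\pi_{m_n}\Rightarrow W$ and
$$\|S_n-S_n\circ\pi_{m_n}\|\le L_n+o_P(1),\qquad L_n=(1+\eta_n)\tfrac d2\varepsilon_n\ell_\alpha(n).$$
Let $S_n''$ be $S_n-S_n\circ\pi_{m_n}$ clipped to $[-L_n,L_n]$, and put $S_n'=S_n-S_n''$. Then (2) holds. □

The examples consist of peaks with widths
$$w_j=c\,2^{-j}\quad(\alpha=1),\qquad w_j=c\,j^{-1/(1-\alpha)}\quad(\alpha<1),$$
where $c$ is chosen so that $\sum_{j\ge1}w_j=1/32$. Splitting the sum where $w_j$ crosses $h$ gives
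$$\sum_j\min(h^2/w_j,\,w_j)\le Ch^\alpha,\qquad0<h\le1.\tag{17}$$

Put $j_1=1$ and $j_{s+1}=2j_s+\lceil s/w_{j_s}\rceil$. The integers in $(2j_s,j_{s+1}]$ form the $s$-th *block*. We have
$$\ell_\alpha(j_s)\le s+C.\tag{18}$$
Indeed, for $\alpha=1$ we have $j_{s+1}\le2^{Cj_s}$. If $C$ is large, $y_s=2Cj_s$ then satisfies $y_{s+1}\le2^{y_s}$. For $\alpha<1$ we have $\log j_{s+1}\le(1-\alpha)^{-1}\log j_s+\log(Cs)$, so $(1-\alpha)^s\log j_s$ is bounded.

**Lemma 3.** Let $s_0<s_1$, and let $I_0$ be an interval of length at least $w_{j_{s_0}}$. To each $j$ in the blocks $s_0,\dots,s_1-1$ attach finitely many random sets, each of them empty or an interval of length $w_j$. Let all these sets be independent. Suppose that every interval $I\subset I_0$ with $|I|\ge2w_j$ contains in expectation at least $|I|/2$ of the nonempty sets attached to $j$.

Then, with probability at least $1-\sum_{s\ge s_0}e^{-s/2}$, one can select one interval from each block so that the selected intervals are nested and lie in $I_0$.

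*Proof.* Suppose that an interval $I$ of length at least $w_{j_s}$ has been selected from the earlier blocks; initially $I=I_0$. The $s$-th block has at least $s/w_{j_s}$ indices, all with $w_j\le w_{j_s}/2$. So the expected number of its intervals inside $I$ is at least $s/2$. By independence, there is none with conditional probability at most $e^{-s/2}$. Otherwise select the first one. Its length is at least $w_{j_{s+1}}$. □

**Proof of Theorem 2.** Put $M=\lfloor\sqrt{n/(2d)}\rfloor$ and $\rho=M^{-1/d}$. Reserve $M$ observations for each pair $(l,j)$ with $l\le d$ and $j\le M$. The other observations get weight zero.

For $u\in[0,\frac12]^d$, let $\varphi_u$ have coordinates $\rho\chi(2(t_q-u_q))$. Call an observation $X$ *active* if all its coordinates are below $\rho$. This has probability $1/M$, and given activity, $\xi=X/(2\rho)$ is uniform on $[0,\frac12)^d$. Almost surely,
$$I(X<\varphi_u(t))=I(X\text{ is active})\,I(u+\xi<t).$$

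An observation reserved for $(l,j)$ gets $2n$ such indicators, all with $u_q=0$ for $q\ne l$. For $y=0,\dots,n-1$, we take $u_l=\frac38+yw_j/n$ with weight $\varepsilon_n/(2n)$, and $u_l=\frac38+2w_j+yw_j/n$ with the opposite weight. The total weight is $\varepsilon_n$, and the uncentred summand is
$$\frac{\varepsilon_n}2\,I(X\text{ is active})\;f_j\big(t_l-\tfrac38-\xi_l\big)\prod_{q\ne l}I(\xi_q<t_q).\tag{19}$$
Here $f_j$ is a step function which rises from $0$ to $1$ on $[0,w_j]$, equals $1$ on $[w_j,2w_j]$, and returns to $0$ on $[2w_j,3w_j]$.

Assumption (i) holds with all the constants $c_{ijn}$ equal to $2^d/M$. The two sums in (ii) are at most $CM\varepsilon_n^2/n$ and $d4^d\varepsilon_n^2$.

Over an interval of length $h$, the increment of $f_j(\cdot-\frac38-\xi_l)$ is at most $\min(1,h/w_j+1/n)$ in absolute value. Its mean absolute value is at most $\min(4h,12w_j)$. So its second moment is at most $C(\min(h^2/w_j,w_j)+h/n)$. Each other side of a box, of length $h_q$, contributes a factor at most $2h_q$. Boxes with a side $\{-1\}$ have zero increment. Summing over the observations and using (17), we get
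$$\operatorname{var}\Delta S_n(A)\le C\varepsilon_n^2\,\mathrm{Leb}(A)^\alpha.$$
This proves (iii$_\alpha$), and also (v) with $H=0$.

It remains to prove (3). For a fixed $l$, attach to $j$ the plateaus $\frac38+\xi_l+[w_j,2w_j]$ of the observations reserved for $(l,j)$. Inactive observations give the empty set. An interval $I\subset[\frac12,\frac34]$ with $|I|\ge2w_j$ contains in expectation $2(|I|-w_j)\ge|I|$ of these plateaus.

Let $s_1$ be the largest $s$ with $j_s\le M$. By (18), $s_1\ge\ell_\alpha(n)-C$. Fix a large $s_0$ and apply Lemma 3 to each of the $d$ sides of $U$. With probability at least $1-d\sum_{s\ge s_0}e^{-s/2}$, there is a point $t\in U$ at which $d(s_1-s_0)$ of the summands (19) equal $\varepsilon_n/2$.

All the summands (19) are nonnegative, and their expectations add up to at most $C\varepsilon_n\sum_jw_j$. Hence
$$S_n(t)\ge\tfrac d2\varepsilon_n\big(\ell_\alpha(n)-s_0-C\big).$$
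Let $n\to\infty$ and then $s_0\to\infty$. This gives (3). □

**Proof of Theorem 3(a).** Fix $\delta>0$ and put $v_n=\sup\{v:\ell_\alpha(v)\le\delta\sqrt n\}$. For large $n$ we have $v_n\ge n$. By (4), $P(V>v_n)=o(n^{-1/2})$. So the copies with $V>v_n$ contribute $o_P(1)$ to the normalized centred sum, uniformly in $t$. The processes
$$Z_i=n^{-1/2}Z^{(i)}I(V^{(i)}\le v_n)$$
satisfy (6) and have oscillation at most $b=2n^{-1/2}$. We verify the rest of (7), and (8).

In the first case, use the correspondingly truncated and scaled measures, with $v=v_n$. Let $A'$ be a product of $d-1$ sides with rational endpoints. Fatou's lemma gives
$$\mathsf E\,\nu(\{a\}\times A')^2\le\lim_{h\downarrow0}\mu([a,a+h)\times A')^\alpha=0.$$
These countably many sets determine the restriction of $\nu$ to the hyperplane, so (8) holds.

In the second case, $Z$ has right limits. Put $\tau=n^{-2}/2$, $t_0=0$ and
$$t_{j+1}=\min\big(1,\inf\{t>t_j:|Z(t)-Z(t_j+)|>\tau\}\big).$$
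If $t_{j+1}<1$, then $|Z(t_{j+1}+)-Z(t_j+)|\ge\tau$. So there are at most $1+V\tau^{-p}$ intervals. On $(t_j,t_{j+1}]$ interpolate linearly between $Z(t_j+)$ and $Z(t_{j+1})$, and keep the value $Z(0)$ at $0$.

The interpolant is within $n^{-2}$ of $Z$. Its variation is at most $v=Cn^{2p}v_n$ when $V\le v_n$. It jumps only where $Z$ does, and by Fatou's lemma $Z$ has almost surely no jump at a given point. Its measure, truncated and scaled, therefore satisfies (7) and (8).

In both cases $\ell_\alpha(n+v)\le\delta\sqrt n+C$. Let $\tilde S_n$ be the normalized centred sum of all $n$ copies. Lemma 2 with $\eta=1$ gives
$$\limsup_nP\big(\|\tilde S_n-\tilde S_n\circ\pi_m\|>5d\delta+C/m\big)\le C/m,$$
where $C$ and $\pi_m$ do not depend on $\delta$. The finite-dimensional distributions converge, and the Gaussian limit has a continuous version as in Theorem 1. Letting $\delta\to0$ and $m\to\infty$ proves the CLT. □

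**Proof of Theorem 3(b).** Let $f_j$ now be the continuous $1$-periodic trapezoid which rises linearly on $[0,w_j]$, equals $1$ on $[w_j,2w_j]$, falls linearly on $[2w_j,3w_j]$, and vanishes on $[3w_j,1]$. Let $\xi_j$ be independent and uniform on $[0,1]$, independent of $N$. Put
$$Z(t)=\min\Big(1,\sum_{j\le N}f_j(t-\xi_j)\Big).$$
Its total variation is at most $2N$. Given $N$, the process is stationary with mean at most $2\sum_jw_j=1/16$. The increments of the individual trapezoids are independent and centred, so (17) gives
$$\mathsf E\big[(Z(t+h)-Z(t))^2\mid N\big]\le4\sum_j\min(h^2/w_j,w_j)\le Ch^\alpha.\tag{20}$$
If $xP(\ell_\alpha(N)>x)\to0$, the CLT holds by part (a).

Otherwise, by (18), there is $c_0>0$ such that $P(N\ge j_s)\ge c_0/s$ for infinitely many integers $s$. For these $s$ put $n=\lceil2s^2/c_0\rceil$. With probability tending to one, at least $s$ of the $n$ copies have $N^{(i)}\ge j_s$. Condition on values of the $N^{(i)}$ for which this occurs.

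Fix a small $h>0$ and put $I_0=[\frac12,\frac12+h]$. Choose $s_0$ with $w_{j_{s_0}}\le h$ and $\sum_{u\ge s_0}e^{-u/2}\le1/4$. Assign to each of the blocks $s_0,\dots,s-1$ a different copy with $N^{(i)}\ge j_s$. Apply Lemma 3, using for each block the plateaus of the copy assigned to it.

With probability at least $3/4$ there is a point $t^*\in I_0$ at which all $s-s_0$ assigned copies equal $1$. We take $t^*$ to be a function of the assigned copies only, and put $t^*=\frac12$ if the selection fails. By Markov's inequality, the sum of the assigned copies at $\frac12$ is at most $s/2$ with probability at least $7/8$.

The other copies are independent of $t^*$. The sum of their increments from $\frac12$ to $t^*$ has mean zero and, by (20), variance at most $Cnh^\alpha$. If $h$ is small enough in terms of $c_0$, this sum is at least $-s/8$ with probability at least $7/8$.

The function $\mathsf EZ(t)$ is constant. So, with probability at least $\frac12-o(1)$,
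$$\tilde S_n(t^*)-\tilde S_n(\tfrac12)\ge\frac{s-s_0-s/2-s/8}{\sqrt n}\ge\frac{\sqrt{c_0}}8 .$$
The last bound does not depend on $h$. Thus $\tilde S_n$ is not asymptotically equicontinuous, and the CLT fails. □
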